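# Can We Predict the STV Winner from Almost All of the Votes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The single transferable vote (STV) has long been called chaotic, because one changed elimination can alter every later round. The evidence has come from examples and simulations. Does this happen in a typical random election, and does it prevent us from predicting the winner?

We consider single-winner STV under impartial culture, with a large number $m$ of alternatives and $n\ge m^{50}$ voters. We show that predictability is lost when the fraction of unobserved votes reaches $m^{-3}$, up to logarithmic factors. If the fraction is $o(1/(m^3\ln m))$, running STV on the observed votes recovers the whole elimination order with probability tending to one. If it is at least $(\ln m)^{60}/m^3$, no predictor names the winner with probability above $m^{-1/30}$.

## 1 Introduction

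A voting rule is meant to aggregate the preferences of an entire group, but often only some of them are available. Micha and Shah [2020] ask how well the outcome on $n$ votes can be predicted from $k$ sampled votes. They prove strong worst-case impossibilities for positional scoring rules, using finely balanced profiles. For random profiles, they analyze two alternatives and run experiments with five.

Three of their questions motivate this paper. Which rules are predictable on average? When is it enough to apply the rule itself to the sample? And is the winner easier to predict than the full ranking?

We study these questions for single-winner STV, also known as instant runoff, which is used in public elections in several countries. STV does not stand out as hard to predict in the experiments of Micha and Shah. Yet Dummett [1997] called it *quasi-chaotic*: a small change in the votes can swap two eliminations, the swap changes the transfers, and the transfers cause further swaps. It is not obvious that this matters in a random election. A swap may be undone in the next round, and the eventual winner may be too far ahead to be affected. We prove that, with many alternatives, a swap does grow until it changes the winner.

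### Our Results

We assume impartial culture, with $m$ alternatives and $n\ge m^{50}$ voters.

In Section 3, we show that if $1-k/n=o(1/(m^3\ln m))$, then STV on the sample gives the correct elimination order with probability $1-o(1)$ as $m\to\infty$ (Theorem 1). For comparison, in the limit of large electorates, every positional scoring rule predicts its own winner when a fraction $o(1/\ln m)$ of the votes is missing (Proposition 1).

In Section 4, we prove our main result. If $m$ is sufficiently large and $1-k/n\ge(\ln m)^{60}/m^3$, then *every* predictor of the STV winner has accuracy at most $m^{-1/30}$ (Theorem 2).

The exponent $3$ is therefore exact. Up to logarithmic factors, the winner becomes unpredictable as soon as the full order does, and the optimal predictor tolerates no more missing votes than STV itself.

### Related Work

Examples and discussions of chaos in STV appear in Dummett [1997], Geller [2005], and Miller [2007]. Rosenman and Liang [2026] document the difficulty of polling real instant-runoff elections. Dey and Bhattacharyya [2015] bound the sample complexity of winner prediction, including for STV, when the margin of victory is linear in $n$. Impartial culture provides no such margin.

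Our main result is a form of noise sensitivity (Benjamini, Kalai, and Schramm 1999). For two alternatives, Mossel [2010] shows that majority is the most predictable balanced low-influence rule. Closest to our question, Heilman [2022] simulates instant runoff with three and four alternatives, and finds it somewhat less stable than Borda count. We know of no earlier proof that STV is noise sensitive as $m$ grows, even at a constant noise rate. De Panafieu, Durand, and Perarnau [2026] use the Gaussian limit of one alternative's tallies to study manipulation. Our Lemma 1 treats all alternatives jointly.

We adapt several known techniques. Lemma 3 uses the sample compression argument of Littlestone and Warmuth [1986]. Lemmas 2, 4, and 5 follow the approach to Gaussian anti-concentration of Nazarov [2003]. Differences of Gaussian maxima were previously studied by Belloni, Fang, and Shen [2024]. Lemma 10 combines the level-set proof of Cheeger's inequality with Neveu's [1976] proof of hypercontractivity.

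## 2 Preliminaries

Let $A$ be a set of $m\ge2$ alternatives. Under *impartial culture*, the profile $\vec\sigma_n$ consists of $n$ independent uniformly random rankings of $A$. The sample $\vec\pi_k$ consists of $k$ of these votes, chosen uniformly at random.

STV starts from $S_0=A$. In round $t=0,\dots,m-2$, each vote counts for its favorite alternative in $S_t$, and an alternative with the lowest tally is removed to obtain $S_{t+1}$. Ties are broken by a fixed order. The last alternative is the winner $f_{\rm STV}(\vec\sigma_n)$. Its *predictability* is
$$\operatorname{acc}(f_{\rm STV})=\max_g\Pr[g(\vec\pi_k)=f_{\rm STV}(\vec\sigma_n)],$$
where $g$ ranges over all functions of the sample. Randomizing $g$ does not help, and predictability is nondecreasing in $k$.

We write $j_t=m-t=|S_t|$ and $\Lambda=\ln m$. The letters $c,C$ denote positive absolute constants that may change between uses. The standard normal density and distribution function are $\phi$ and $\Phi$. For $z\ge0$, they satisfy $\phi(z)/(1+z)\le\Phi(-z)\le e^{-z^2/2}/2$.

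### A Gaussian Model

We model two elections that share most of their votes. For $B\subsetneq A$, let
$$w(B)=\int_0^1x^{|B|}(1-x)^{m-|B|-1}\,dx .$$
By the binomial theorem, $\sum_{B\cap S=\emptyset}w(B)=1/|S|$ for nonempty $S$.

Fix $\varepsilon\in[0,1/2]$. Let $\Omega=\{0,1,2\}\times\{B:B\subsetneq A\}$, with measure $\nu(0,B)=(1-\varepsilon)w(B)$ and $\nu(1,B)=\nu(2,B)=\varepsilon w(B)$. Define
$$U(S)=\{0,1\}\times\{B:B\cap S=\emptyset\},\qquad U'(S)=\{0,2\}\times\{B:B\cap S=\emptyset\}.$$
These sets grow as $S$ shrinks, and
$$\nu(U(S)\cap U(S'))=\nu(U'(S)\cap U'(S'))=\frac1{|S\cup S'|},\qquad \nu(U(S)\cap U'(S'))=\frac{1-\varepsilon}{|S\cup S'|}.\tag{1}$$

A *noise* $W$ assigns to each $\omega\in\Omega$ an independent centered normal variable of variance $\nu(\omega)$. We write $W(E)$ for its sum over $E$, and $\gamma$ for its law.

Give each alternative $a$ an independent noise $W_a$. *Count 1* repeatedly removes from the current set $S$ the alternative with the lowest *score* $W_a(U(S))$. *Count 2* uses $W_a(U'(S))$ instead. Their sets are $S_t$ and $S'_t$, and we put $U_t=U(S_t)$ and $U'_t=U'(S'_t)$.

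Two facts will be used repeatedly. First, given the earlier scores of count 1, its score increments in round $t\ge1$ are independent centered normal variables of variance $1/(j_t(j_t+1))$. The initial scores have the larger variance $1/m$. Second, by (1),
$$W_a(U'(S))=(1-\varepsilon)W_a(U(S))+N_a(S),\tag{2}$$
where $N_a(S)$ is centered normal with variance $(2\varepsilon-\varepsilon^2)/|S|$. The families $N_a(\cdot)$ are independent of each other and of all scores of count 1.

**Lemma 1.** *Let $n\ge m^{50}$. Consider two impartial culture elections with $n_1,n_2\in[n/2,n]$ votes, which share $k$ votes and are otherwise independent. Suppose $k/\sqrt{n_1n_2}=1-\varepsilon$. Then their pair of STV elimination orders is within total variation distance $C/m$ of the pair produced by the two counts.*

*Proof.* The elimination procedure can be run on any array $(x_{a,S})_{a\in S\subseteq A}$. For a vote $\sigma$, let $v(\sigma)_{a,S}=\mathbf 1[a\text{ is first in }S]-1/|S|$. Election $i$ runs the procedure on $n_i^{-1/2}\sum_\sigma v(\sigma)$.

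Conditioning on the first alternative of $S\cup S'$ shows that a random vote ranks $a$ first in $S$ and $b$ first in $S'$ with probability
$$\frac1{|S\cup S'|}\left(\mathbf 1[a=b]+\frac{\mathbf 1[a\notin S']}{|S'|}+\frac{\mathbf 1[b\notin S]}{|S|}\right).$$
The last two terms cancel in the covariance of $v_{a,S}-v_{a',S}$ and $v_{b,S'}-v_{b',S'}$. Only such differences affect eliminations. By (1), replacing each $v(\sigma)$ with a centered Gaussian array of the same covariance therefore gives exactly the law of the two counts. It remains to bound the cost of this replacement.

Let $h=m^{-5}$. Add $hg_e$ to each entry $e$ of both summed arrays, where the $g_e$ are independent standard normal variables. We claim that this changes an order with probability at most $C/m$. Given the earlier rounds of an unperturbed election, the difference of two current entries lies in a given interval of length $y$ with probability at most $Cm(y+n^{-1/2})$. In the Gaussian model, this follows from the variance of the increments. For actual votes, reveal each ranking only down to its current favorite. Outside an event of probability $C/m$, all initial tallies are at least $n/(4m)$. Each round then assigns at least this many votes independently and uniformly to the remaining alternatives, and the Berry–Esseen theorem gives the bound. A union bound over rounds and pairs gives $Cm^4(h+n^{-1/2})\le C/m$.

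Now fix an event $\mathcal E$ concerning the two orders. Let $F(x)$ be its probability after perturbing the pair of arrays $x$. At most $2m^2$ entries are read, each once, and each is chosen using entries read earlier. Thus the $g_e$ that are read are independent standard normal variables, and
$$F(x+\theta z)=\mathbb E_x\Big[\mathbf 1_{\mathcal E}\exp\sum_{e\text{ read}}\Big(\frac{\theta z_eg_e}{h}-\frac{\theta^2z_e^2}{2h^2}\Big)\Big].$$
Hence the third derivative of $F$ in direction $z$ is at most $C(m^2\|z\|_\infty/h)^3$ in absolute value.

Following Lindeberg's method, replace the votes one at a time. The first two moments match. The contribution $z$ of one vote, actual or Gaussian, satisfies $\mathbb E\|z\|_\infty^3\le C(m/n)^{3/2}$, since it has at most $m2^m$ entries. By Taylor's theorem, the total error is at most $Cm^{22.5}/\sqrt n\le C/m$. □

## 3 Predictability Below the Threshold

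The positive result rests on the fact that near-ties for last place are rare.

**Lemma 2.** *Consider at most $m$ independent normal variables with unit variance and arbitrary means. Let $Z(x)$ be the number of them, other than the minimum, that lie within $x$ of the minimum.*

1. *If $x\le\Lambda^{-1/2}$, then $\Pr[Z(x)\ge1]\le Cx\sqrt\Lambda$ and $\Pr[Z(x)\ge2]\le Cx^2\Lambda$.*
2. *Adding independent centered normal perturbations of variance $s^2$ changes the minimizer with probability at most $Cs\sqrt\Lambda$.*

*Proof.* Let $H(z)=-\ln\Phi(-z)$. For a suitable $\kappa=C\sqrt\Lambda$, we have $H'\le\kappa(H+1/m)$. Indeed, for $z\ge0$ we have $H'\le1+z\le CH$. For $z<0$ we have $H'\le2\phi(z)$, which is at most $2(1+|z|)H$, and is at most $2/m$ when $|z|\ge\sqrt{2\Lambda}$.

Let the means be $\mu_i$, and set $G(y)=1+\sum_iH(y-\mu_i)$. Then $G'\le\kappa G$. If $Y$ is the minimum, $G(Y)-1$ is exponential with mean one. Given $Y$ and the minimizer, the other variables fall in $(Y,Y+x]$ independently, with probabilities summing to at most
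$$G(Y+x)-G(Y)\le(e^{\kappa x}-1)G(Y).$$
So for all $x\ge0$, we have $\mathbb EZ(x)\le2(e^{\kappa x}-1)$ and $\Pr[Z(x)\ge2]\le3(e^{\kappa x}-1)^2$. This proves the first part.

The probability in the second part is at most $\mathbb EZ(\sqrt2s|g|)$ for an independent standard normal $g$. This is at most $C\kappa s$ when $\kappa s\le1$, and otherwise the claim is trivial. □

**Theorem 1.** *Let $n\ge m^{50}$ and $k\ge n/2$. Under impartial culture, STV has the same elimination order on $\vec\pi_k$ and $\vec\sigma_n$ with probability at least*
$$1-C\sqrt{(1-k/n)\,m^3\ln m}-C/m .$$

*Proof.* Apply Lemma 1 with $\varepsilon=1-\sqrt{k/n}\le1-k/n$. If the counts first differ in round $t$, then adding $N_a(S_t)/(1-\varepsilon)$ to the scores of count 1 changes the minimizer. The variance of this perturbation is at most $8\varepsilon(j_t+1)$ times the variance of the scores given the earlier rounds. By Lemma 2, the event has probability at most $C\sqrt{\varepsilon m\Lambda}$. Sum over $t$. □

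Scoring rules tolerate far more missing votes.

**Proposition 1.** *Fix $m$ and a positional scoring rule, and let $n\to\infty$ with $1-k/n\to\varepsilon\le1/2$. Under impartial culture, the rule has the same winner on $\vec\pi_k$ and $\vec\sigma_n$ with limiting probability at least $1-C\sqrt{\varepsilon\ln m}$.*

*Proof.* The scores from one vote are exchangeable. By the central limit theorem, the normalized score differences in the sample converge to differences of independent standard normal variables. The missing votes add independent perturbations of variance $\varepsilon/(1-\varepsilon)$. Apply Lemma 2 to the negated scores. □

## 4 Unpredictability Above the Threshold

Theorem 1 treats the first wrong elimination as a failure, which may seem wasteful. Our main result shows that it loses only logarithmic factors.

**Theorem 2.** *There is an $m_0$ such that the following holds under impartial culture. If $m\ge m_0$, $n\ge m^{50}$, and $1-k/n\ge(\ln m)^{60}/m^3$, then $\operatorname{acc}(f_{\rm STV})\le m^{-1/30}$.*

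Throughout this section, $m$ is sufficiently large and $\Lambda^{60}/m^3\le\varepsilon\le2\Lambda^{60}/m^3$. We track the *disagreement* $D_t=|S_t\setminus S'_t|$. We show that it becomes positive and stays positive, that it grows to a constant fraction of $j_t$, and finally that $S_t$ and $S'_t$ become disjoint.

### Reduction to a Single Noise

Let $\beta_t$ be the score of the alternative eliminated in round $t$ of count 1, and define
$$K_t=\{W:\ W(U_s)>\beta_s\text{ for all }s<t\}.$$
Define $\beta'_t$ and $K'_t$ likewise. These sets are convex and increasing, and $a\in S_t$ if and only if $W_a\in K_t$. The sequences $(S_t,\beta_t)$ and $(S'_t,\beta'_t)$ form the *record*. In an expression such as $\gamma(K_t)$, the record is held fixed.

Given the first $t$ alternatives eliminated in count 1, in order, together with their noises, the only constraint on each other noise is membership in $K_t$. Hence:

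> (∗) Under this conditioning, the noises of the alternatives in $S_t$ are independent with law $\gamma(\cdot\mid K_t)$.

Call the record *regular* if the following hold, also with the two counts exchanged.

- **(R1)** If $t-s\ge\Lambda^2$, then $\gamma(K_s\setminus K_t)\in[0.9,1.1]\cdot(t-s)/m$. If $j_t\ge\Lambda^2$, then $\gamma(K_t)\in[0.9,1.1]\cdot j_t/m$.
- **(R2)** If $s<t\le m/2$, then $\beta_t\ge\beta_s-\Lambda\sqrt{t-s}/m$.
- **(R3)** For all $t$, $\binom{j_t}{D_t}\gamma(K'_t\mid K_t)^{j_t-D_t}\ge m^{-5}$.

**Lemma 3.** *The record is regular with probability at least $1-m^{-2}$.*

*Proof.* By (∗), $\gamma(K_{t+1})/\gamma(K_t)$ is distributed as the maximum of $j_t$ independent uniform variables on $[0,1]$, independently of the past. The numbers $1-\gamma(K_t)$ are therefore distributed as order statistics of $m$ uniform variables. Chernoff bounds give (R1) with failure probability at most $Cm^2e^{-c\Lambda^2}$.

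The alternative eliminated in round $t$ had score above $\beta_s$ in round $s$. Every alternative's increment between these rounds is centered normal with variance at most $4(t-s)/m^2$. A union bound gives (R2) with failure probability at most $Cm^3e^{-c\Lambda^2}$.

For (R3), condition as in (∗), fix $B\subseteq S_t$ of size $d<j_t$, and reveal the noises of $B$. Run $t$ rounds of count 2, allowing only members of $(A\setminus S_t)\cup B$ to be eliminated. This uses only revealed noises, and defines a set $K^B_t$ in place of $K'_t$. If $S_t\setminus S'_t=B$, this run agrees with the true count 2, and all $j_t-d$ unrevealed noises lie in $K^B_t$. The latter event has conditional probability $\gamma(K_t^B\mid K_t)^{j_t-d}$. So the probability that $S_t\setminus S_t'=B$ and (R3) fails at $t$ is at most $m^{-5}/\binom{j_t}d$. Sum over $B$, $d$, $t$, and the two counts. □

For a regular record with $j_t\ge\Lambda^2$, we obtain
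$$\gamma(K_t\triangle K'_t)\le\frac5m\Big(D_t\ln\frac{ej_t}{D_t}+5\Lambda\Big)\quad\text{if }D_t\le j_t/2,\tag{3}$$
$$|S_t\cap S'_t|\le9m\,\gamma(K_t\cap K'_t)+5\Lambda.\tag{4}$$
The first term in (3) is zero when $D_t=0$. For (3), use $1-q\le e^{-q}$ and $\binom jd\le(ej/d)^d$ in (R3), and then apply (R1). For (4), let $i=j_t-D_t$. If $i>5\Lambda$, the inequality $(ej_t\gamma(K'_t\mid K_t)/i)^i\ge m^{-5}$ forces $i\le e^2j_t\gamma(K'_t\mid K_t)$.

We can thus prove that the counts disagree by showing that $K_t$ and $K'_t$ differ in Gaussian measure. The next two lemmas supply the tools. Let $\psi(p)=p\sqrt{\ln(e/p)}$, which is concave on $[0,1]$.

**Lemma 4.** *Let $g$ be standard normal and independent of a random element $Z$. Suppose that, given $Z$, the event $E$ is a half-line in $g$ (possibly empty or the whole line), and the event $F$ confines $g$ to an interval of length $x$. Then $\Pr[E\cap F]\le3x\,\psi(\Pr[E])$.*

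*Proof.* By the tail bounds in Section 2, $\phi\le3\psi(p)$ on any half-line of probability $p$. Apply this given $Z$, and use Jensen's inequality. □

**Lemma 5.** *Let $(E_s)$ and $(E'_s)$ be increasing sequences of subsets of $\Omega$, indexed by the same finite interval. For real numbers $b_s,b'_s$, let*
$$M=\max_s\,(b_s-W(E_s)),\qquad M'=\max_s\,(b'_s-W(E'_s)),$$
*and let $\tau$ be the first index attaining $M$. Let $I$ be a union of $R$ disjoint intervals $[u,v]$, each with $\nu(E_u\setminus E'_v)\ge\delta$ and $\nu(E'_u\setminus E_v)\ge\delta$. With $p=\gamma(\tau\in I)$,*
$$\gamma(\tau\in I,\ |M-M'|\le x)\le\frac{12x}{\sqrt\delta}\,p\sqrt{\ln(eR/p)}.$$

*Proof.* Fix one interval $J=[u,v]$. Let $M_J$, $M'_{\le v}$, and $M'_{\ge u}$ be the maxima over the indicated indices. If $\tau\in J$, then $M=M_J$, and $M'$ equals $M'_{\le v}$ or $M'_{\ge u}$.

For $P\subseteq\Omega$, put $g=W(P)/\sqrt{\nu(P)}$. We can write $W(E)=g\,\nu(E\cap P)/\sqrt{\nu(P)}+Z(E)$ with $Z$ independent of $g$. Fix $Z$ and vary $g$.

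First take $P=E_u\setminus E'_v$. The terms of $M$ with $s\ge u$ all have slope $-\sqrt{\nu(P)}$, and earlier terms have slopes at least as large. So $\{\tau\in J\}$ is a half-line. Also, $M'_{\le v}$ is constant. Hence $|M_J-M'_{\le v}|\le x$ confines $g$ to an interval of length $2x/\sqrt\delta$.

Next take $P=E'_u\setminus E_v$. The terms of $M$ with $s\le v$ are constant and later terms are nonincreasing, so $\{\tau\in J\}$ is again a half-line. Now $M'_{\ge u}$ has slope $-\sqrt{\nu(P)}$, so $|M_J-M'_{\ge u}|\le x$ confines $g$ in the same way.

By Lemma 4, $J$ contributes at most $12x\delta^{-1/2}\psi(\gamma(\tau\in J))$. Sum over $J$ using concavity. □

### Creating a Lasting Disagreement

In this subsection, we multiply all noises and scores by $m$, and $\nu$ by $m^2$. Let
$$T=\lfloor m/\Lambda^4\rfloor,\qquad L_0=\lceil\Lambda^{18}\rceil,\qquad L_1=\lceil\Lambda^{34}\rceil.$$
Up to round $T$, each score increment has variance between $1$ and $2$.

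Fix a regular record. Let $O=\{(0,\emptyset)\}$ and $\xi=W(O)$, which has variance $(1-\varepsilon)m$. Define
$$V_s=\beta_s-W(U_s\setminus O),\qquad\Theta_t=\max_{0\le s<t}V_s,$$
with $\Theta_t=-\infty$ for $t\le0$. Define $\Theta'_t$ likewise. Then $K_t=\{\xi>\Theta_t\}$ and $K'_t=\{\xi>\Theta'_t\}$, and $\xi$ is independent of all these thresholds.

Call $W$ *tame* if $|W(U_t\setminus U_s)|\le\Lambda\sqrt{t-s}$ and $|W(U_t\setminus O)|\le\Lambda\sqrt T$ for all $0\le s\le t\le T$. Tameness is independent of $\xi$ and fails with probability at most $m^{-10}$.

The density of $\xi$ is at most $m^{-1/2}$. Conversely, if $W$ is tame and $T/4\le t\le T$, then
$$\text{the density of $\xi$ is at least }\Lambda^{-5}m^{-1/2}\text{ within distance }\sqrt m/\Lambda\text{ of }\Theta_t.\tag{5}$$
To see this, let $b=\max_{s<t}\beta_s$ and $y=\sqrt m/\Lambda$. Tameness gives $|\Theta_t-b|\le y$, and (R1) gives $\gamma(\xi\le\Theta_t)\in[0.2,1.1]\Lambda^{-4}$. So some $z\in[b-y,b+y]$ satisfies $\gamma(\xi\le z)\in[0.1,2]\Lambda^{-4}$. The density at $z$ is at least $c\Lambda^{-4}m^{-1/2}$, and $|z|=O(\sqrt{m\ln\Lambda})$. Hence the density changes by a factor $1+o(1)$ within distance $3y$ of $z$, which proves (5).

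**Lemma 6.** *For a regular record, $T/2\le t\le T$, and $\Lambda^2\le L\le T/8$,*
$$\gamma(\Theta_t\ge\Theta_{t-L}+m^{-1/2})\ge\frac c\Lambda\sqrt{\frac Lm},\qquad\gamma(\Theta_t>\Theta_{t-L})\le5\Lambda^6\sqrt{\frac Lm}.$$

*Proof.* Let $p(t)$ denote the first probability, for any $1\le t\le T$. It equals $1$ for $t\le L$. For $t>L$, let $h=\max_{t-L\le s<t}\beta_s-\beta_{t-L-1}$.

**Case 1: $h\le4\Lambda\sqrt L$.** For tame $W$, we have $\Theta_t-\Theta_{t-L}\le5\Lambda\sqrt L$. By (R1),
$$0.9L/m\le\gamma(\Theta_{t-L}<\xi\le\Theta_t)\le m^{-1/2}\big(m^{-1/2}+5\Lambda\sqrt L\,p(t)\big)+m^{-10}.$$
This gives the lower bound.

**Case 2: $h>4\Lambda\sqrt L$.** By (R2), for tame $W$, the value $\Theta_t$ exceeds each $V_r$ with $t-2L\le r<t-L$ by at least $h-\Lambda\sqrt L-\Lambda\sqrt{2L}>1$. On the event defining $p(t-L)$, one of these $V_r$ equals $\Theta_{t-L}$. Thus $p(t)\ge p(t-L)-m^{-10}$.

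Stepping back by $L$ until Case 1 applies or $t\le L$ proves the lower bound.

For the upper bound, let $Y=\max_{t-L\le s<t}V_s-\Theta_{t-2L}$ and $p=\gamma(Y>0)$. Then $p\ge\gamma(\Theta_t>\Theta_{t-L})\ge c/\sqrt m$. The variable $Y$ is the sum of $-W(U_{t-L}\setminus U_{t-2L})$, whose variance is at least $L$, and an independent variable. By Lemma 4,
$$\gamma(0<Y\le\sqrt L/\Lambda)\le3\psi(p)/\Lambda\le p/4.$$
So with probability at least $p/2$, $W$ is tame and $\Theta_t-\Theta_{t-2L}>\sqrt L/\Lambda$. By (R1) and (5),
$$\frac{2.2L}m\ge\gamma(K_{t-2L}\setminus K_t)\ge\frac p2\cdot\frac{\sqrt L}\Lambda\cdot\frac1{\Lambda^5\sqrt m}.\qquad\square$$

The exponent $3$ enters in the next lemma. The missing votes perturb scores by about $\sqrt{\varepsilon m}$, and there are about $m$ rounds in which to find a near-tie of this size.

**Lemma 7.** *With probability at least $1-m^{-1/2}$, there is a $t\in[T/2,3T/4]$ such that $D_s\ge1$ for all $t-L_0\le s<t$.*

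*Proof.* Let $\zeta=\sqrt{\varepsilon m}\in[\Lambda^{30}/m,2\Lambda^{30}/m]$. Choose $T/2\le t_0<\dots<t_R\le3T/4$ with spacing $L_0+L_1$ and $R\ge m/(5\Lambda^{38})$. Let $F_i$ be the set of $W\in K_{t_i}$ for which the first round $s$ with $W(U_s)\le\beta_s+\zeta$ lies in $[t_{i-1},t_i-L_0)$. These sets are disjoint. Call an alternative *marked* if its noise lies in one of them.

**Step 1: many alternatives are marked.** Suppose the record is regular. By Lemma 6, with $\gamma$-probability at least $c\Lambda^{16}/\sqrt m$, the noise $W$ is tame and
$$\Theta_{t_i}=\Theta_{t_i-L_0}\ge\Theta_{t_{i-1}}+m^{-1/2}.$$
In that case, every $\xi\in(\Theta_{t_i},\Theta_{t_i}+\zeta]$ puts $W$ in $F_i$. By (5), $\gamma(F_i)\ge q:=\Lambda^{10}\zeta/m$.

Let $Z_i$ count the alternatives with noise in $F_i$. Condition as in (∗) at time $t_i$, and also on which noises lie in $F_1,\dots,F_{i-1}$. This information increases with $i$, and it determines the event
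$$\mathcal E_i=\{\gamma(F_i)\ge q,\ Z_1+\dots+Z_{i-1}\le m/4\}.$$
On $\mathcal E_i$, at least $m/2$ survivors are not yet marked. Each lies in $F_i$ independently with probability at least $q$, so the conditional expectation of $e^{-Z_i}$ is at most $e^{-0.3qm}$. Therefore
$$\mathbb E\exp\sum_i\mathbf 1_{\mathcal E_i}(0.3qm-Z_i)\le1.$$
Since $qmR\ge\Lambda^2/5$, the probability that the record is regular and fewer than $\Lambda^2/20$ alternatives are marked is at most $e^{-\Lambda^2/100}$.

**Step 2: near-ties are isolated.** Call a round $s\le T$ *close* if, in count 1, another remaining alternative has score within $3\zeta\Lambda$ of the minimum. Apply Lemma 2 to each round given the earlier ones. Except with probability $CmL_0\zeta^2\Lambda^3=O(\Lambda^{81}/m)$, no round has two such alternatives, and no two close rounds are within distance $L_0$.

Except with probability $m^{-2}$, we also have $|N_a(S_s)|\le\zeta\Lambda$ for all $s\le T$ and $a\in S_s$. By (2), whenever $S'_s=S_s$, count 2 then eliminates an alternative whose score in count 1 is within $3\zeta\Lambda$ of the minimum.

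**Step 3: one near-tie is reversed.** Each marked $b$ comes within $\zeta$ of the eliminated alternative $a$ in some round $s$, and then survives $L_0$ more rounds. By Step 2, distinct marked alternatives have distinct partners $a$. So at least $\Lambda^2/60$ of these pairs are disjoint, and they can be chosen using only the scores of count 1. Given those scores, the events $N_a(S_s)-N_b(S_s)>\zeta$ for the chosen pairs are independent, and each has probability at least $1/5$. Except with probability $e^{-c\Lambda^2}$, one of them occurs.

Consider such a pair and its round $s$. If $S'_s=S_s$, count 2 eliminates $b$, and we take $t=s+L_0+1$. Otherwise, the sets also differed in each of the preceding $L_0$ rounds, since none of those rounds is close. We then take $t=s$. □

A disagreement of this length sustains itself.

**Lemma 8.** *For a regular record and $T/2\le t\le T$, if $D_s\ge1$ for all $t-L_0\le s<t$, then $D_t\ge1$.*

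*Proof.* For these $s$, equation (1) shows that $\nu(U_s\setminus U'_s)$ and $\nu(U'_s\setminus U_s)$ are at least $m^2D_s/(j_s(j_s+D_s))\ge1$. Apply Lemma 5 to $\Theta_t$ and $\Theta'_t$, with $x=1/\Lambda$ and with $I=[t-L_0,t)$ divided into singletons. By Lemma 6, $p=\gamma(\Theta_t>\Theta_{t-L_0})\ge c\Lambda^8/\sqrt m$, so the bound in Lemma 5 is at most $p/4$.

Thus with probability at least $p/2$, $W$ is tame and $|\Theta_t-\Theta'_t|>1/\Lambda$. By (5), $\gamma(K_t\triangle K'_t)\ge c\Lambda^2/m$. If $D_t=0$, this contradicts (3). □

### Amplifying the Disagreement

We return to the original units, and set $\eta=1/1000$.

**Lemma 9.** *There are constants $c_0\in(0,1/2]$ and $C_0$ with the following property. Suppose the record is regular, $j=j_t\ge m^\eta$, and $j\Lambda^{-5}\le L\le\min(j,t)$. If $1\le d\le j$ and $D_s\ge d$ for all $t-L\le s<t$, then*
$$D_t/j\ge c_0\,(L/j)^{C_0}\,(d/j)^{2/3}.$$

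*Proof.* Multiply noises and scores by $\sqrt j$, and $\nu$ by $j$. Put $\lambda=L/j$, $\delta=d/j$, $u=t-L$, and $r=\max(0,m-8j)\le u$. Let $U^-=U_{r-1}$, or $U^-=\emptyset$ if $r=0$. We work under $\hat\gamma=\gamma(\cdot\mid K_r)$. This conditioning affects only the coordinates in $U^-$, and $0.9j/m\le\gamma(K_r)\le9j/m$.

**Step 1: the counts use different coordinates.** For $u\le s\le s'<t$ with $s'-s\le d/2$, we claim that
$$\nu\big(U_s\setminus(U'_{s'}\cup U^-)\big)\ge c\delta,\qquad\nu(U'_s\setminus U_{s'})\ge c\delta.\tag{6}$$
The first set contains $\{0,1\}\times\{B\}$ whenever $B$ avoids $S_s$, meets $S'_{s'}\setminus S_s$, and (if $r>0$) meets $S_{r-1}\setminus S_s$. These three sets have sizes at most $2j$, at least $d/2$, and at least $j$, respectively.

Let $B$ contain each alternative independently with probability $x\in[1/(2j),1/j]$. The three events have probabilities at least $c$, $c\delta$, and $c$. The first is independent of the other two. Those two are increasing, and increasing events in a product measure are positively correlated (Harris 1960). Integrating over $x$ in the definition of $w$ proves the first inequality. The second follows in the same way, without the third event.

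**Step 2: the counts have different survival thresholds.** Let $Q=(U_u\cap U'_u)\setminus U^-$. By (1), $\nu(Q)\ge(1-\varepsilon)/4-1/8\ge1/9$. Define the deterministic shift $h(E)=\nu(E\cap Q)/\nu(Q)$. It is nonnegative, and $h(U_s)=h(U'_s)=1$ for $s\ge u$. Let
$$M=\max_{u\le s<t}(\beta_s-W(U_s)),\qquad M^*=\inf\{y:W+yh\in K'_t\}.$$
Then $M^*=\max(M',M'')$, where $M'$ is the analogue of $M$ for count 2, and $M''=\inf\{y:W+yh\in K'_u\}$ may be infinite.

Condition on the coordinates in $U^-$. Divide $[u,t)$ into at most $3/\delta$ intervals of diameter at most $d/2$. Lemma 5 and (6) give $\hat\gamma(|M-M'|\le x)\le Cx\sqrt{\ln(e/\delta)/\delta}$.

Next, condition instead on all coordinates outside $U_u\setminus(U'_u\cup U^-)$. Then $M''$ is fixed, and $M$ is normal with variance at least $c\delta$. Together, these observations give
$$\hat\gamma(|M-M^*|\le x)\le\lambda/40\qquad\text{for }x=c\lambda\sqrt{\delta/\ln(e/\delta)}\le1.$$

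We also need a tail bound for $M$. Under a standard Gaussian measure conditioned on a convex set, two sets at distance $Y$ have probabilities whose product is at most $e^{-Y^2/4}$. This is a standard consequence of the Prékopa–Leindler inequality (see Maurey 1991). In standardized coordinates $M$ is $1$-Lipschitz, and $\gamma(M<0\mid K_u)\ge0.4$ by (R1). Hence $\gamma(M>Y\mid K_u)\le\lambda/40$ for $Y=2\sqrt{\ln(100/\lambda)}$.

By (R1), $\hat\gamma(K_u\setminus K_t)\ge\lambda/10$. So with $\hat\gamma$-probability at least $\lambda/20$,
$$W\in K_u,\qquad0\le M\le Y,\qquad|M-M^*|>x.\tag{7}$$

**Step 3: shifting between the thresholds.** Let $F=K_t\triangle K'_t$, and suppose (7) holds. If $M^*<M-x$, then $W+yh\in K'_t\setminus K_t$ for $y\in(M-x,M)$. If $M^*>M+x$, then $W+yh\in K_t\setminus K'_t$ for $y\in(M,M+x)$. By averaging, some fixed $y\in[-1,Y+1]$ satisfies
$$\hat\gamma(W+yh\in F)\ge\frac{x\lambda}{20(Y+2)}.$$
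The shift does not touch $U^-$. Its likelihood ratio under $\hat\gamma$ is therefore $e^{ag-a^2/2}$, where $g$ is standard normal and $|a|=|y|/\sqrt{\nu(Q)}\le3(Y+1)$. Hölder's inequality bounds the left side by $\hat\gamma(F)^{9/10}e^{9a^2/2}$. Substituting $x$ and $Y$ gives $\hat\gamma(F)\ge c\lambda^C\delta^{3/5}$, and hence $\gamma(F)\ge c\lambda^C\delta^{3/5}j/m$.

If $D_t>j/2$, we are done. Otherwise, (3) gives
$$c\lambda^C\delta^{3/5}\le C(D_t/j)^{9/10}+25\Lambda/j.$$
The last term is negligible compared with the left side, because $\lambda\ge\Lambda^{-5}$, $\delta\ge1/j$, and $j\ge m^\eta$. The lemma follows. □

### Separating the Winners

Once the counts use substantially different sets, surviving both is much harder than surviving one.

**Lemma 10.** *Suppose the record is regular, $u<t$, and $j_t\ge\Lambda^2$. Let $0<\theta<1$ satisfy $\theta\,|S_s\cup S'_{s'}|\ge\sqrt{j_sj_{s'}}$ for all $s,s'\in[u,t)$. With $\rho=\sqrt{1-(1-\theta)^2}$,*
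$$\gamma(K_t\cap K'_t)\le(2j_t/j_u)^{2/(1+\rho)}.$$

*Proof.* In $L^2(\nu)$, let $\mathcal C$ be the cone of nonnegative combinations of the indicators of $U_s$, for $u\le s<t$. Define $\mathcal C'$ likewise. By (1) and the hypothesis,
$$\nu(U_s\triangle U'_{s'})\ge(1-\theta)\big(\nu(U_s)+\nu(U'_{s'})\big).$$
This remains true if either set is replaced by $\emptyset$. Take unit vectors $v\in\mathcal C$ and $v'\in\mathcal C'$. For $z>0$, the level set $\{v^2>z\}$ is empty or is one of the $U_s$, and similarly for $v'$. Integrating over $z$ gives
$$2(1-\theta)\le\int|v^2-v'^2|\,d\nu\le\|v-v'\|\,\|v+v'\|=2\sqrt{1-\langle v,v'\rangle^2}.$$
Thus $\langle v,v'\rangle\le\rho\|v\|\|v'\|$ throughout the two cones.

Let $H=\{W:W(U_s)>\beta_s\text{ for all }u\le s<t\}$, and define $H'$ likewise. Since $K_t=K_u\cap H$, Harris's inequality and (R1) give $\gamma(H)\le\gamma(K_t)/\gamma(K_u)\le2j_t/j_u$. The same bound holds for $H'$.

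Represent $W(E)=\langle X_1,\mathbf 1_E\rangle$, where $(X_z)_{0\le z\le1}$ is standard Brownian motion in the finite-dimensional space $L^2(\nu)$. Let $P$ and $P'$ be the conditional probabilities of $H$ and $H'$ given $X_z$. For $z<1$, these are smooth positive functions of $X_z$, and they are martingales in $z$.

The function $P$ is nondecreasing in every direction that has nonnegative inner product with all generators of $\mathcal C$. By Farkas's lemma, $v=\nabla\ln P$ lies in $\mathcal C$. Likewise, $v'=\nabla\ln P'$ lies in $\mathcal C'$. For $\alpha=1/(1+\rho)$, Itô's formula shows that $(PP')^\alpha$ has drift
$$\frac{\alpha^2}2(PP')^\alpha\Big(2\langle v,v'\rangle-\rho\|v\|^2-\rho\|v'\|^2\Big)\le0.$$
It is therefore a bounded supermartingale. Letting $z\to1$ gives $\gamma(H\cap H')\le(\gamma(H)\gamma(H'))^\alpha$. □

*Proof of Theorem 2.* By monotonicity in $k$, we may assume that $\varepsilon=1-k/n$ lies in $[\Lambda^{60}/m^3,2\Lambda^{60}/m^3]$. Complete the sample to a full profile twice, independently. If $p_a$ is the probability that $a$ wins given the sample, then
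$$\operatorname{acc}(f_{\rm STV})^2=(\mathbb E\max_ap_a)^2\le\mathbb E\sum_ap_a^2=\Pr[\text{the two winners agree}].\tag{8}$$
By Lemma 1, we may pass to the two counts at a cost of $C/m$. Except with probability $2m^{-1/2}$, the record is regular and the conclusion of Lemma 7 holds. Assume both.

By Lemma 8 and induction, $D_t\ge1$ for $3T/4\le t\le T$. Lemma 9, with $d=1$ and $L=\lceil j_t\Lambda^{-5}\rceil\le T/4$, continues the induction for as long as $j_t\ge m^\eta$.

Let $\delta_i=\min\{D_t/j_t:m^\eta\le j_t\le m/2^i\}$. Then $\delta_1\ge1/m$, and Lemma 9 with $L=j_t$ gives $\delta_{i+1}\ge c_0\delta_i^{2/3}$. Hence $\delta_i\ge c_0^3\,m^{-(2/3)^{i-1}}$. Taking $i=\lfloor\log_2\Lambda^3\rfloor$ yields
$$D_t\ge\tfrac12c_0^3\,j_t\qquad\text{whenever }m^\eta\le j_t\le m/\Lambda^3.$$

Now suppose $D_s\ge\delta j_s$ on an interval of rounds. Take one set from each count in this interval, with sizes $j\le j'$. Because each count's sets are nested, their union has size at least $\max(j',\,j+\delta j')$. This is at least $\sqrt{(1+\delta)jj'}$ and at least $2\sqrt{\delta jj'}$. So Lemma 10 applies with $\theta=\max(1+\delta,4\delta)^{-1/2}$. We use it twice.

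First take $\delta=c_0^3/2$ and $j_u=\lfloor m/\Lambda^3\rfloor$. By (4), uniformly for $m^\eta\le j_t\le m^{1-\eta}$,
$$|S_t\cap S'_t|\le9m\,(3j_t\Lambda^3/m)^{1+c}+5\Lambda=o(j_t).$$

We can therefore take $\delta=1-o(1)$ in the second application, with $j_u=\lfloor m^{1-\eta}\rfloor$ and $j_t=\lceil m^\eta\rceil$. Now $\rho=\sqrt3/2+o(1)$, so $2/(1+\rho)>1.071$. For this fixed $t$,
$$\gamma(K_t\cap K'_t)\le(3m^{-0.998})^{1.071}\le m^{-1.068}.\tag{9}$$

We have shown that (9) holds with probability at least $1-2m^{-1/2}$. Finally, fix an alternative $a$, and run both counts for $t$ rounds without allowing $a$ to be eliminated. These runs are independent of $W_a$. If $a\in S_t\cap S'_t$, they agree with the true counts, and $W_a$ lies in both of their survival sets. So the probability that $a\in S_t\cap S'_t$ and (9) holds is at most $m^{-1.068}$.

Summing over $a$, the right side of (8) is at most $m^{-0.068}+2m^{-1/2}+C/m\le m^{-1/15}$. □

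## 5 Discussion

The proof shows more than a change of winner. Under the assumptions of Theorem 2, resampling $\lceil n(\ln m)^{60}/m^3\rceil$ votes replaces *all* of the last $\lceil m^{1/1000}\rceil$ alternatives, with probability at least $1-m^{-1/15}$.

Theorems 1 and 2 also hold for Coombs' rule, in the form that repeatedly eliminates the alternative ranked last by the most voters. This rule runs our procedure on the negated arrays of the reversed votes. The covariances are unchanged, and so is the proof of Lemma 1.

Our results are asymptotic. The value of $m_0$ given by the proof is enormous, and we have not optimized the exponents $50$, $60$, and $1/30$. We do not know whether the logarithmic factors around $m^{-3}$ can be removed. The results also rely on impartial culture, which makes every round competitive. They say nothing about electorates with a clear front-runner.

Other elimination rules are a natural next step. Baldwin's rule removes one alternative per round, while Nanson's rule removes many at once. Do they lose predictability at polynomial thresholds, as STV does, or are they as robust as the Borda scores on which they are built?
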